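\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Me}{M_{\rm eff}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}

\title{How Much Local Work Does Collaboration Save?\\ Tight Bounds for Personalized Federated Min-Max Problems\\ on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clients join a personalized federation hoping to work less than they would alone. For finite-sum saddle point problems, the existing theory offers no such gain. Its lower bound is $\sqrt r\,\kappa\log(1/\eps)$ gradients per client on every network, where $r$ is the local sample size and $\kappa$ the condition number. That bound, however, requires all clients to sample identically. We drop this requirement and determine the local complexity of span algorithms, up to absolute constants, for every gossip matrix and every degree of personalization. It is governed by one eigenvalue $\Me$, an effective number of clients, and equals $\kappa(1+\sqrt{r/\Me})\log(1/\eps)$ for ill-conditioned problems. A preconditioned extragradient method attains it. The lower bound rests on a monotone majority gate, which stays closed until a client has read a third of its data and loses no signal once open. A nonlinear construction is unavoidable: we exhibit networks on which all quadratic problems are solved with $\mathcal O(\kappa\log\kappa)$ gradients per client, while general ones need $\Omega(\kappa^{5/4}\log\kappa)$.
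\end{abstract}

\section{Introduction}
Federated Learning (FL) spends two resources: communication rounds and local gradient computations. When all clients train one model, their stochastic gradients can be averaged, so a larger federation means less work for each member. This paper asks how much of that benefit survives when every client keeps a model of its own.

{\bf Personalized FL.} A common way to personalize is to penalize the differences between local models \cite{wang,hr}. The weight $\lambda$ of the penalty moves the problem from separate training to a single global model. Lower bounds and optimal methods for this objective are given in \cite{hanzely} for a central server and in \cite{sadiev} for a network. There, $\lambda$ and the network determine the number of communications, but they do not enter the lower bounds on local work.

{\bf Saddle Point Problems.} Borodich et al.\ \cite{source} extended this theory to min-max problems, with adversarial training and games in mind. For local functions that are sums of $r$ terms, they state a lower bound of $(r+\sqrt r\,\kappa)\log(1/\eps)$ summand gradients per client, which is the cost of training alone. They obtain it by giving all clients the same function and the same random seed. The clients then repeat one another's computations, so collaboration is excluded from the start. What clients can achieve with independent samples was left undetermined.

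\subsection{Problem formulation}
We study the problem of \cite{source},
\begin{equation}\label{PF}
\min_{X}\max_{Y}\ \sum_{m=1}^M f_m(x_m,y_m)+\frac\lambda2\|\sqrt WX\|^2-\frac\lambda2\|\sqrt WY\|^2,
\qquad f_m=\frac1r\sum_{i=1}^r f_{m,i}.
\end{equation}
The rows of $X$ and $Y$ are the local models, $W$ is a gossip matrix, and $\lambda\ge0$. The summands are $L$-smooth, each $f_m$ is $\mu$-strongly convex--strongly concave, and $\kappa=L/\mu$. Put
\[
H=I+\tfrac\lambda\mu W,\qquad G=H^{-1},\qquad g_m=G_{mm}.
\]
The \emph{effective number of clients} is the generalized eigenvalue
\begin{equation}\label{Meff}
\Me=\min_{u\in\R^M\setminus\{0\}}\ \frac{u^THu}{\sum_m g_mu_m^2}.
\end{equation}
It grows from $1$ at $\lambda=0$ to $M$ as $\lambda\to\infty$. Our main result is that the optimal number of summand gradients per client equals, up to absolute constants,
\begin{equation}\label{main}
\mathcal N(\eps)=r+\kappa\log\frac1\eps+\frac{r\log(1/\eps)}{\log\big(1+\sqrt{r\Me}/\kappa\big)}.
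\end{equation}
If $\kappa^2\ge r\Me$, this is of order $\kappa(1+\sqrt{r/\Me})\log(1/\eps)$. Collaboration then divides the local work by $\sqrt{\min\{\Me,r\}}$, and by no more.

\subsection{Summary of Contributions}
\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
&Reference&Local computations&Scope\\\hline
Upper&\cite{source}&$\sqrt r\,\kappa$&$\lambda\lambda_{\max}(W)=\mathcal O(L)$\\
Lower&\cite{source}&$\sqrt r\,\kappa$&identical sampling on all clients\\\hline
Upper&Theorem \ref{th:upper}&$\kappa+\kappa\sqrt{r/\Me}$&every $W$ and $\lambda$\\
Lower&Theorem \ref{th:lower}&$\kappa+\kappa\sqrt{r/\Me}$&every $W$ and $\lambda$, any sampling\\\hline
\end{tabular}
\caption{Summand gradients per client when $\kappa^2\ge r\Me$, with logarithmic factors omitted.}
\end{table}

\begin{itemize}
\item We prove the lower bound $\Omega(\mathcal N(\eps))$ for each given $W$ and $\lambda$. It holds with unlimited communication and any rule for choosing summands (Theorem \ref{th:lower}).
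\item We give a decentralized method with a matching bound (Theorem \ref{th:upper}). In particular, the sampling restriction in the lower bound of \cite{source} cannot be removed.
\item We prove that quadratic problems can be polynomially easier than general ones (Theorem \ref{th:quad}). The lower bounds in \cite{source,hanzely,sadiev} all come from quadratics. No quadratic construction can give \eqref{main}.
\end{itemize}
Appendix \ref{app:comp} compares these results with earlier work and lists the ideas that we borrow.

\section{Notation and Assumptions}
Let $z_m=(x_m,y_m)$, and let $z$ be the matrix with rows $z_m$. Norms without a subscript are Euclidean (Frobenius for $z$, operator norms for linear maps), and $\|z\|_H^2=\ip z{Hz}$. The \emph{saddle operator} of a function $f$ is $(\nabla_xf,-\nabla_yf)$. We write $B_{m,i}$ and $B_m$ for the saddle operators of $f_{m,i}$ and $f_m$, and $B(z)$ for the matrix with rows $B_m(z_m)$.

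\begin{assumption}\label{as:smooth}
Every $B_{m,i}$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:sc}
Every $B_m$ is $\mu$-strongly monotone: $\ip{B_m(a)-B_m(b)}{a-b}\ge\mu\|a-b\|^2$ for all $a,b$.
\end{assumption}

The solution $z^*$ of \eqref{PF} is the unique zero of $F(z)=B(z)+\lambda Wz$. All methods start at $0$. A random output $\hat z$ is an \emph{$\eps$-solution} if
\[
\EE\|\hat z-z^*\|_H^2\le\eps\|z^*\|_H^2 .
\]
The choice of norm matters little. Our lower bounds hold, with the same proofs, for the relative Euclidean error. Our upper bounds hold for it after $\eps$ is divided by $\|H\|=1+\lambda\lambda_{\max}(W)/\mu$.

We abbreviate
\[
\theta=1/\Me,\qquad \nu=\kappa\sqrt{\theta/r},
\]
so that the denominator in \eqref{main} is $\log(1+1/\nu)$. Dividing \eqref{PF} by $\mu$ leaves $H$ and $z^*$ unchanged. In the algorithm and in all proofs we therefore take $\mu=1$ and $L=\kappa$. The symbols $\mathcal O,\Omega,\Theta$ hide only absolute constants.

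{\bf Communication network.} A gossip matrix of a connected graph is a symmetric positive semi-definite matrix whose kernel is spanned by the all-ones vector $\mathbf 1$ and whose off-diagonal entries vanish outside the edges. We assume nothing about the signs of its entries. A multiplication by $W$ costs one communication round, and $\chi=\lambda_{\max}(W)/\lambda^+_{\min}(W)$. Using $H\succeq I$ and the test vector $u=\mathbf 1$ in \eqref{Meff}, we get
\begin{equation}\label{sandwich}
1\le\frac1{\max_mg_m}\le\Me\le\frac M{\operatorname{tr}G}\le M .
\end{equation}

{\bf Local oracles.} In one \emph{local iteration}, each client $m$ chooses a point and an index $i$, and evaluates $B_{m,i}$ at that point. The choices may be random, adaptive and different for different clients. As in \cite{source}, local complexity is the number of local iterations.

\section{Lower bounds}
The first class of algorithms below is that of \cite[Assumption 3]{source}, with communication made free.

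\begin{assumption}[span algorithms]\label{as:span}
Every query and every row of the output lies in the linear span of the oracle answers received by all clients in earlier iterations.
\end{assumption}

The second class is larger. It allows, for example, separate step sizes for $x$ and $y$, or for each coordinate.

\begin{assumption}[zero-respecting algorithms, after \cite{carmon}]\label{as:zero}
Every query and every row of the output vanishes at each entry at which all earlier oracle answers of all clients vanish.
\end{assumption}

\begin{theorem}\label{th:lower}
Fix any gossip matrix $W$, any $\lambda\ge0$, $r\ge1$, $L\ge2\mu>0$ and $0<\eps\le1/4$. Suppose that an algorithm returns an $\eps$-solution after $N$ local iterations for every problem \eqref{PF}, of any dimension, that satisfies Assumptions \ref{as:smooth} and \ref{as:sc}. Then
\[
N=\Omega(\mathcal N(\eps))
\]
in each of the following cases:
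\begin{enumerate}
\item[(a)] the algorithm satisfies Assumption \ref{as:span};
\item[(b)] the algorithm satisfies Assumption \ref{as:zero}, and $r\ge\kappa$ or $r\le\Me$.
\end{enumerate}
In the hard problems, every summand is itself $\mu$-strongly convex--strongly concave.
\end{theorem}

The proof is in Appendix \ref{app:lower}. It also shows that for variational inequalities, where the $B_{m,i}$ need not be saddle operators, part (b) holds for all $r$.

The difficulty is the following. A hard problem must hide a chain of coordinates along which the solution decays slowly. Coordinates used by one client alone are strongly damped by the penalty, so the chain has to pass through shared coordinates. But a shared coordinate becomes public as soon as any client touches it. If it is hidden in one random summand per client, then $M$ independent clients find it $M$ times sooner.

We therefore place $r$ private coordinates of each client, one per summand, between two consecutive shared coordinates. They vote on whether to release the next shared coordinate, and those not yet found vote against. No client can win the vote without reading a constant fraction of its own data. At the solution the vote is unanimous, and the signal passes at full strength. The main technical point is that this vote can be carried out by a Lipschitz monotone operator.

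\section{Optimal Algorithms}
\subsection{General problems}
Given a reference point $w$, client $m$ draws $b$ independent uniform indices $i_1,\dots,i_b$, independently of the other clients, and forms
\begin{equation}\label{est}
\hat F(z)_m=B_m(w_m)+\frac1b\sum_{l=1}^b\big(B_{m,i_l}(z_m)-B_{m,i_l}(w_m)\big)+\lambda(Wz)_m .
\end{equation}
Algorithm \ref{alg} smooths these estimates over the network with a matrix $P$. This matrix is a polynomial in $W$ such that
\begin{equation}\label{P}
\tfrac12G\preceq P\preceq G .
\end{equation}
The errors of different clients are independent, so only the diagonal of $P$ enters the variance. This is the source of the weights $g_m$ in \eqref{Meff}.

\begin{algorithm}[h]
\caption{Pooled extragradient method with variance reduction}\label{alg}
{\bf Parameters:} matrix $P$, anchor weight $\beta$, batch size $b$, epoch length $n$, number of epochs $J$\\
{\bf Initialization:} $z^0=w=0$, $\eta=1/(12\kappa)$, $\delta=\eta/4$
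\begin{algorithmic}[1]
\For{each of $J$ epochs}
\State every client computes $B_m(w_m)$
\For{$k=0,\dots,n-1$, with fresh indices in each use of \eqref{est},}
\State $z^{k+1/2}=z^k-\eta\big[P\hat F(z^k)+\beta(z^k-w)\big]$
\State $z^{k+1}=z^k-\eta\big[P\hat F(z^{k+1/2})+\beta(z^{k+1/2}-w)\big]$
\EndFor
\State $w\gets$ the average of the points $z^{k+1/2}$ with weights proportional to $(1-\delta)^{n-1-k}$
\State $z^0\gets z^n$
\EndFor
\State \Return $z^0$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let Assumptions \ref{as:smooth} and \ref{as:sc} hold, and let $0<\eps\le1/4$. With the parameters of Appendix \ref{app:upper}, Algorithm \ref{alg} finds an $\eps$-solution of \eqref{PF} using
\[
\mathcal O(\mathcal N(\eps))\quad\text{local iterations and}
\]
\[
\mathcal O\Big(\kappa\min\big\{\sqrt{\|H\|},\ \sqrt\chi\log(2\|H\|)\big\}\log\frac1\eps\Big)\quad\text{communication rounds.}
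\]
\end{theorem}

The method satisfies Assumption \ref{as:span}, so its local complexity is optimal on every network. When $\lambda\lambda_{\max}(W)\ge\mu\kappa^2\chi$, its number of rounds also matches the worst-case bound $\kappa\sqrt\chi\log(1/\eps)$ of \cite[Theorem 1]{source}, up to the factor $\log(2\|H\|)$. For small $\lambda$ it communicates more than the sliding method of \cite{source}, and we do not claim that it is optimal in both resources there.

\subsection{Quadratic problems}
For quadratic summands, the mean of a stochastic method follows the deterministic method exactly. A large federation can then average out local errors that would cause a bias in a nonlinear problem.

\begin{theorem}\label{th:quad}
Let $W=I-\mathbf 1\mathbf 1^T/M$ and $0<\eps\le1/4$. Put $\vartheta=\mu/(\mu+\lambda)$, $\eps'=\eps\vartheta/10$ and $n=\lceil48\kappa\log(2/\eps')\rceil$, and let $M\ge2n^3/\eps'$. If all summands are quadratic and Assumptions \ref{as:smooth} and \ref{as:sc} hold, then a span algorithm finds an $\eps$-solution in
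\[
\mathcal O\Big(\big(r+\kappa+\kappa^2\vartheta^2\big)\log\frac1{\eps\vartheta}\Big)\quad\text{local iterations.}
\]
\end{theorem}

Take a large integer $\kappa$, and set $r=\kappa$, $\lambda=\mu\sqrt\kappa$, $\eps=1/\kappa$ and $M=\kappa^5$. Then quadratic problems are solved in $\mathcal O(\kappa\log\kappa)$ local iterations. On the other hand $\Me=\Theta(\sqrt\kappa)$ by Section \ref{sec:ex}, so general problems need $\Omega(\kappa^{5/4}\log\kappa)$. Since $r\ge\kappa$, this separation holds for all zero-respecting algorithms.

\section{Examples}\label{sec:ex}
If all $g_m$ are equal, then \eqref{sandwich} gives
\[
\frac1{\Me}=\frac1M\sum_{j=1}^M\frac\mu{\mu+\lambda\lambda_j(W)},
\]
where $\lambda_j(W)$ are the eigenvalues of $W$. We evaluate $\Me$ for the three topologies used in the experiments of \cite{source}, with $M\ge3$.

$\bullet$ {\bf Complete graph}, $W=I-\mathbf 1\mathbf 1^T/M$. All nonzero eigenvalues equal $1$, so $\Me=\Theta(\min\{M,1+\lambda/\mu\})$.

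$\bullet$ {\bf Star}, with the unweighted Laplacian. The eigenvalues are $0$, $M$, and $1$ with multiplicity $M-2$. Both $\max_mg_m$ and $\operatorname{tr}G/M$ are of order $1/M+\mu/(\mu+\lambda)$, so again $\Me=\Theta(\min\{M,1+\lambda/\mu\})$.

$\bullet$ {\bf Ring}, with the unweighted Laplacian. The eigenvalues are $4\sin^2(\pi j/M)$, so $\Me=\Theta(\min\{M,\sqrt{1+\lambda/\mu}\})$.

Thus, at a fixed degree of personalization $\lambda\ge\mu$, new clients stop reducing the local work once there are about $\lambda/\mu$ of them in the first two networks, and about $\sqrt{\lambda/\mu}$ on a ring.

\section{Conclusions and Future work}
Collaboration does reduce the local work in personalized min-max learning, and the eigenvalue \eqref{Meff} measures the reduction on every network. The worst case is, in general, not quadratic.

Several questions remain open. Our lower bounds concern span and zero-respecting algorithms in high dimension. For saddle functions in the range $\Me<r<\kappa$, they use the fact that $x$ and $y$ are combined with common coefficients, and we do not know whether treating them separately helps. We also do not know the complexity of quadratic problems on a general network, or the least communication with which \eqref{main} can be attained for small $\lambda$.

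\appendix
\section{Lower bounds}\label{app:lower}
\subsection{Notation}
In all hard problems, $x$ and $y$ have the same set of coordinates, and $x[c]$ is the entry of $x$ at coordinate $c$. A coordinate is \emph{discovered} once some oracle answer is nonzero at it, in the $x$-part or the $y$-part. Under either Assumption \ref{as:span} or Assumption \ref{as:zero}, queries and outputs vanish at undiscovered coordinates.

The quantity $\|z\|_H^2$ is a sum over coordinates. Suppose that the coordinates form $K=2j$ stages, and that the contribution of stage $k$ to $\|z^*\|_H^2$ is proportional to $q^{2k}$, where $0<q<1$. If the stages after the $j$-th are undiscovered, then
\begin{equation}\label{tail}
\frac{\|\hat z-z^*\|_H^2}{\|z^*\|_H^2}\ge\frac{q^{2j}}{1+q^{2j}}\ge\frac{q^{2j}}2 .
\end{equation}
All bounds below hold for every outcome of the algorithm's random choices.

\subsection{Two quadratic problems}
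\begin{lemma}\label{lem:easy}
In the setting of Theorem \ref{th:lower}, every zero-respecting algorithm has $N\ge\frac34r$ and $N\ge\frac\kappa8\log\frac1{2\eps}$.
\end{lemma}
\begin{proof}
First use coordinates $(m,i)$ and let $f_{m,i}=\frac12\|x\|^2-\frac12\|y\|^2-x[m,i]$. The column $(m,i)$ of $X^*$ is $Ge_m/r$, where $e_m$ is the $m$-th unit vector, and $Y^*=0$. Coordinate $(m,i)$ can be discovered only when client $m$ calls summand $i$. Hence the relative error is at least $1-N/r$.

For the second bound, use coordinates $1,\dots,2N$. Let $a=\kappa/4$, and let $Q$ have entries $1+a$ on the diagonal and $-a$ just below it. Let $Q_s$ and $Q_a$ be its symmetric and skew parts. Give all clients and summands the function
\[
\tfrac12\ip x{Q_sx}-\tfrac12\ip y{Q_sy}+\ip x{Q_ay}-x[1]+y[1].
\]
The matrix of its saddle operator is orthogonally similar to $Q\oplus Q^T$. So the operator is $1$-strongly monotone and has Lipschitz constant at most $1+2a\le\kappa$. Since $W\mathbf 1=0$, the solution is $x_m^*=y_m^*=Q^{-1}e_1$, with entries proportional to $q^k$ for $q=a/(1+a)$. The matrices are tridiagonal, so only coordinates $1,\dots,N$ can be discovered. Now apply \eqref{tail} and $\log(1/q)\le4/\kappa$.
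\end{proof}

\subsection{Gates}
Fix a number of stages $K$, and set
\begin{equation}\label{par}
\alpha=\frac{\min\{\nu,\nu^2\}}{600},\qquad\sigma=\alpha\min\{1,\alpha\}^2,\qquad\frac1q=1+\frac1\alpha+\frac1\sigma .
\end{equation}
Let $E$ be the space of pairs $\xi=(v,p)$ with $v\in\R^K$ and $p\in\R^{K\times r}$. Stage $k$ consists of $v_k$ and the \emph{pieces} $p_{k,1},\dots,p_{k,r}$. Write $\avg_i=\frac1r\sum_i$ and $\bar p_k=\avg_ip_{k,i}$. All norms, gradients, adjoints and projections in $E$ refer to the inner product
\[
\ip\xi{\xi'}=\sum_k\big(v_kv_k'+\avg_ip_{k,i}p'_{k,i}\big).
\]
For $j=1,\dots,r$, define a linear map $S_j$ by
\[
(S_j\xi)_{v_k}=p_{k,j},\qquad(S_j\xi)_{p_{k,i}}=\begin{cases}-rv_k,&i=j,\\0,&i\ne j.\end{cases}
\]
It is skew and has norm $\sqrt r$. The average $S=\avg_jS_j$ satisfies $(S\xi)_{v_k}=\bar p_k$ and $(S\xi)_{p_{k,i}}=-v_k$, and has norm $1$.

Let $e\in E$ have $v_1=1$ and all other entries zero. Let $\xi^*$ have $v_k=p_{k,i}=q^k$.

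\begin{definition}\label{def:gate}
An \emph{$\ell$-gate} is a positively homogeneous map $\Gamma:E\to E$ with the following properties.
\begin{enumerate}
\item[(G1)] There is an $\ell$-smooth convex--concave function $h$ on $E\times E$ whose saddle operator at $(\xi,\xi)$ is $(\Gamma(\xi),\Gamma(\xi))$ for all $\xi$.
\item[(G2)] The vector $\Gamma(\xi^*)-e$ equals $-2q^k-q^{k-1}$ at $v_k$, and $3q^k$ at $p_{k,i}$.
\item[(G3)] If $k<K$ and $p_{k,i}=0$, then $\Gamma(\xi)$ vanishes at $p_{k,i}$.
\item[(G4)] If $\xi$ vanishes after stage $k$ and has at most $r/3$ nonzero pieces in stage $k$, then $\Gamma(\xi)$ vanishes after stage $k$.
\end{enumerate}
\end{definition}

We construct two gates. To obtain (G1) for the first, we smooth the representation of monotone operators by saddle functions due to Krauss \cite{krauss}. Below, $\Delta$ denotes the difference of a quantity between two arbitrary points.

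\begin{lemma}\label{lem:krauss}
Let $C:E\to E$ satisfy $\|\Delta C\|^2\le c\ip{\Delta C}{\Delta\xi}$ with $c>0$. Then there is a $2c$-smooth convex--concave function whose saddle operator at $(\xi,\xi)$ is $(C(\xi),C(\xi))$ for all $\xi$.
\end{lemma}
\begin{proof}
Let $\tau=1/(2c)$. The map $\tau C$ is $\frac12$-Lipschitz, so $\xi\mapsto\xi-\tau C(\xi)$ is a bijection. Define $C_0$ by $C_0(\xi-\tau C(\xi))=C(\xi)$. It is monotone, because $\ip{\Delta C}{\Delta\xi-\tau\Delta C}\ge0$. Put
\[
h_0(x,y)=\sup\sum_l\pi_l\ip{C_0(w_l)}{x-w_l},
\]
where the supremum runs over all finite convex combinations $y=\sum_l\pi_lw_l$. This function is convex in $x$ and concave in $y$. The one-term combination and the monotonicity of $C_0$ give
\[
\ip{C_0(y)}{x-y}\le h_0(x,y)\le\ip{C_0(x)}{x-y}.
\]
Thus $h_0$ is finite. Moreover, at $(w,w)$ it has the subgradient $C_0(w)$ in $x$ and the supergradient $-C_0(w)$ in $y$. Consider its Moreau--Yosida envelope
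\[
h(x,y)=\min_{x'}\max_{y'}\Big\{h_0(x',y')+\frac{\|x'-x\|^2-\|y'-y\|^2}{2\tau}\Big\}.
\]
The envelope of a finite convex--concave function is convex--concave and differentiable. Its saddle operator is $(x-x',y-y')/\tau$, where $(x',y')$ is the unique saddle point above, and this operator is $1/\tau$-Lipschitz \cite{aaw}. At $(\xi,\xi)$ the saddle point is $(w,w)$ with $w=\xi-\tau C(\xi)$, since $w+\tau C_0(w)=\xi$. The claim follows.
\end{proof}

\begin{lemma}[majority gate]\label{lem:gate1}
A $123$-gate exists.
\end{lemma}
\begin{proof}
Write $[t]_+=\max\{t,0\}$. Put $s_0=0$ and
\[
a_{k,i}=v_k-p_{k,i},\qquad d_k=\avg_i[a_{k,i}]_+,\qquad s_k=[v_k-2d_k]_+ .
\]
The number $s_k$ is the result of the vote. If $v_k>0$, a piece equal to $0$ contributes $-v_k$ to the average $v_k-2d_k$, and no piece contributes more than $v_k$. Define
\[
C(\xi)_{v_k}=v_k-s_{k-1}+3\avg_ia_{k,i}-2d_k,\qquad C(\xi)_{p_{k,i}}=-3a_{k,i}.
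\]
Let $A_k=\avg_i(\Delta a_{k,i})^2$ and $R_k=(\Delta v_k-\Delta s_{k-1})^2$. Then
\begin{align*}
\ip{\Delta C}{\Delta\xi}
&=\sum_k\Big[(\Delta v_k-\Delta s_{k-1})\Delta v_k+3A_k-2\Delta d_k\Delta v_k\Big]\\
&=\sum_k\Big[\tfrac12R_k+3A_k+\tfrac12(\Delta v_k)^2-2\Delta d_k\Delta v_k-\tfrac12(\Delta s_{k-1})^2\Big].
\end{align*}
Since $[\cdot]_+$ is $1$-Lipschitz, we have $(\Delta s_k)^2\le(\Delta v_k-2\Delta d_k)^2$ and $(\Delta d_k)^2\le A_k$. Therefore
\[
\tfrac12(\Delta v_k)^2-2\Delta d_k\Delta v_k\ge\tfrac12(\Delta s_k)^2-2A_k .
\]
The terms $(\Delta s_k)^2$ telescope, and we obtain $\ip{\Delta C}{\Delta\xi}\ge\sum_k(\frac12R_k+A_k)$. On the other hand,
\[
\|\Delta C\|^2\le\sum_k(2R_k+50A_k+9A_k)\le60\ip{\Delta C}{\Delta\xi}.
\]
Lemma \ref{lem:krauss} gives a $120$-smooth function for $C$. Subtracting the bilinear function $3\ip x{Sy}$ from it proves (G1) for $\Gamma=C-3S$. Explicitly,
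\[
\Gamma(\xi)_{v_k}=4v_k-6\bar p_k-2d_k-s_{k-1},\qquad\Gamma(\xi)_{p_{k,i}}=3p_{k,i}.
\]
Homogeneity and (G3) are immediate. At $\xi^*$ we have $d_k=0$ and $s_k=q^k$ for $k\ge1$, which gives (G2).

For (G4) it suffices to show that $s_k=0$. This is clear if $v_k\le0$. If $v_k>0$, the zero pieces alone give $d_k\ge2v_k/3$, so again $s_k=0$.
\end{proof}

The second gate is less smooth when $\alpha$ is large, but it acts on $x$ and $y$ separately.

\begin{lemma}[convex gate]\label{lem:gate2}
There is a convex function $\varphi$ such that $\nabla\varphi$ is a $28(1+\alpha)$-gate, with $h(x,y)=\varphi(x)-\varphi(y)$.
\end{lemma}
\begin{proof}
In $\R\times\R^r\times\R$, with squared norm $v^2+\avg_ip_i^2+v'^2$, consider the closed convex cones
\[
\mathcal K_0=\{(v,p,v'):0\le p_i\le2v\text{ for all }i\},\qquad\mathcal K=\mathcal K_0\cap\{v'\ge3\bar p-2v\}.
\]
Define
\[
\varphi(\xi)=\frac7{1-q}\sum_{k<K}\operatorname{dist}^2\big((v_k,p_k,v_{k+1}),\mathcal K\big)+\frac12(3\bar p_K-2v_K)^2 .
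\]
Its gradient is positively homogeneous. Each term is convex and $14/(1-q)$-smooth, and each variable occurs in at most two terms. Since $1/(1-q)\le1+\alpha$, we get (G1).

The half-space in the definition of $\mathcal K$ has outer normal $\mathbf n=(-2,3\cdot\mathbf 1,-1)$, with $\|\mathbf n\|^2=14$. The projection of $(1,\mathbf 1,q)$ onto it is $(1,\mathbf 1,q)-\frac{1-q}{14}\mathbf n$. This point lies in $\mathcal K_0$, so it is also the projection onto $\mathcal K$. Hence at $\xi^*$ the $k$-th term has gradient $q^k\mathbf n$. The last term has gradient $q^K(-2,3\cdot\mathbf 1)$. Summing gives (G2).

Both cones are preserved when a piece is replaced by $0$. So projection onto either cone leaves zero pieces at zero, which gives (G3).

For (G4), let $k<K$ and project $(v_k,p_k,0)$ onto $\mathcal K_0$. The result has $v'=0$ and at most $r/3$ nonzero pieces, each at most $2v$. Thus $3\bar p\le2v$, the point lies in $\mathcal K$, and it is also the projection onto $\mathcal K$. So the $k$-th term has zero derivative in $v_{k+1}$. All later terms have zero gradient, and earlier terms do not involve the stages after $k$.
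\end{proof}

\subsection{Placing a gate on the network}
If $r\ge\kappa$, we use the convex gate. If $\Me<r<\kappa$, we use the majority gate. In both cases
\begin{equation}\label{ell}
2\ell\alpha/\theta\le246\kappa/600 .
\end{equation}
Indeed, in the first case $\nu^2\le\kappa\theta$ and $\alpha+\alpha^2\le2\nu^2/600$. In the second case $\nu\le\kappa\theta$ and $\alpha\le\nu/600$.

Let $D$ be the diagonal matrix with $D_{mm}=g_m$ if $g_m\ge\theta/2$, and $D_{mm}=0$ otherwise. Let $u$ maximize $u^TDu/u^THu$, and call the maximum $\theta'$. Since $\operatorname{diag}(g)-D\preceq\frac\theta2I\preceq\frac\theta2H$, we have
\begin{equation}\label{eig}
\theta'\ge\theta/2,\qquad Hu=Du/\theta'.
\end{equation}
Call client $m$ \emph{active} if $D_{mm}u_m\ne0$.

Stage $k$ of the hard problem has one shared coordinate $k$, and private coordinates $(m,k,i)$ for all active $m$ and $1\le i\le r$. For an active client, define a linear map $\Lambda_mx=(v,p)\in E$ and a number $c_m>0$ by
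\[
v_k=\operatorname{sign}(u_m)\sqrt{\frac{\sigma g_m}{\theta'}}\,x[k],\qquad
p_{k,i}=\sqrt{\frac{r\alpha}{g_m}}\,x[m,k,i],\qquad
c_m=|u_m|\sqrt{\frac{\sigma g_m}{\theta'}} .
\]
Its summands are
\begin{equation}\label{hard}
f_{m,j}(x,y)=\frac{\|x\|^2-\|y\|^2}2+h(\Lambda_mx,\Lambda_my)+\Big(3+\frac1\alpha\Big)\ip{\Lambda_mx}{S_j\Lambda_my}-c_m\ip e{\Lambda_m(x-y)} .
\end{equation}
The summands of the other clients consist of the first term alone. By (G1) and the skewness of $S_j$, the saddle operator of \eqref{hard} at $(x,x)$ consists of two copies of
\begin{equation}\label{diag}
x+\Lambda_m^*\Big[\Gamma(\Lambda_mx)+\Big(3+\frac1\alpha\Big)S_j\Lambda_mx-c_me\Big].
\end{equation}

\begin{lemma}\label{lem:inst}
All summands are $\kappa$-smooth and $1$-strongly convex--strongly concave. The solution has $X^*=Y^*$. Its column $k$ is $q^ku$, and its column $(m,k,i)$ is $q^kc_m(r\alpha g_m)^{-1/2}Ge_m$.
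\end{lemma}
\begin{proof}
The last three terms of \eqref{hard} are convex--concave, which gives the claim on convexity.

In an orthonormal basis of $E$, the map $\Lambda_m$ scales shared coordinates by $\pm\sqrt{\sigma g_m/\theta'}$ and private ones by $\sqrt{\alpha/g_m}$. Since $\theta/2\le g_m\le1$ and $\sigma\le\alpha$, we get $\|\Lambda_m\|^2\le2\alpha/\theta$. By \eqref{ell}, the term with $h$ is $(246\kappa/600)$-smooth. The map $S_j$ exchanges the $v$-part and the $p$-part, so the bilinear term has norm at most
\[
\Big(3+\frac1\alpha\Big)\sqrt{\frac{r\alpha\sigma}{\theta'}}\le4\alpha\sqrt{\frac{2r}\theta}\le\frac{6\alpha\kappa}\nu\le\frac{6\kappa}{600}.
\]
The total smoothness constant is at most $1+\kappa/2\le\kappa$.

It remains to check that $F$ vanishes at the stated point. For active $m$, we have $\Lambda_mx_m^*=c_m\xi^*$. Average the bracket in \eqref{diag} over $j$. By (G2) and \eqref{par}, the result equals
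\[
c_m\Big[\Big(1+\frac1\alpha\Big)q^k-q^{k-1}\Big]=-\frac{c_mq^k}\sigma\ \text{ at }v_k,\qquad-\frac{c_mq^k}\alpha\ \text{ at }p_{k,i}.
\]
Applying $\Lambda_m^*$ gives $-q^kg_mu_m/\theta'$ at coordinate $k$, gives $-q^kc_m(r\alpha g_m)^{-1/2}$ at coordinate $(m,k,i)$, and gives zero elsewhere. By \eqref{eig} and $HG=I$, this is row $m$ of $-HX^*$. For inactive $m$, row $m$ of $HX^*$ is zero. The remaining terms of $F$ add up to $X^*+\lambda WX^*=HX^*$. Hence $F(z^*)=0$.
\end{proof}

\begin{lemma}\label{lem:progress}
Let the algorithm satisfy Assumption \ref{as:span} if the majority gate is used, and Assumption \ref{as:zero} if the convex gate is used. Then after $N$ local iterations, all stages after stage $\lceil3N/r\rceil$ are undiscovered.
\end{lemma}
\begin{proof}
Under Assumption \ref{as:span}, induction shows that every query has the form $(x,x)$, so the answers are given by \eqref{diag}. For the convex gate, the $x$-part of the answer at any point $(x,y)$ is
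\[
x+\Lambda_m^*\big[\Gamma(\Lambda_mx)+(3+1/\alpha)S_j\Lambda_my-c_me\big],
\]
and the $y$-part is the same with $x$ and $y$ exchanged. Inactive clients discover nothing. In both cases, (G3) shows that a coordinate $(m,k,i)$ with $k<K$ can first be discovered only when client $m$ calls summand $i$.

Let $t_k$ be the first iteration that discovers a coordinate of stage $k$ or later, with $t_k=\infty$ if there is none. Suppose that $t_{k+1}$ is finite. All queries of that iteration vanish after stage $k$, but the answer of some client $m$ does not. The map $S_j$ acts within stages. So by (G4), more than $r/3$ of the coordinates $(m,k,i)$ had already been discovered. This happened in distinct iterations among $t_k,\dots,t_{k+1}-1$. Hence $t_{k+1}>t_k+r/3$, and by induction $t_{k+1}>kr/3$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}
Since $\eps\le1/4$, we have $\log\frac1{2\eps}\ge\frac12\log\frac1\eps$. So Lemma \ref{lem:easy} gives the first two terms of \eqref{main}. If $r\le\Me$ and $r<\kappa$, the second term dominates the third, because
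\[
\frac r{\log(1+1/\nu)}\le r(1+\nu)=r+\kappa\sqrt{r\theta}\le2\kappa .
\]

Otherwise we use problem \eqref{hard} with $K=2j$ stages, where $j=\lceil3N/r\rceil$. In case (b) we now have $r\ge\kappa$, so the gate is the convex one. Thus Lemma \ref{lem:progress} applies in both cases of the theorem. By Lemma \ref{lem:inst}, the contribution of stage $k$ to $\|z^*\|_H^2$ is proportional to $q^{2k}$, and \eqref{tail} gives $\eps\ge q^{2j}/2$. Also $j\le5N/r$, because $N\ge3r/4$. Therefore
\[
N\ge\frac{r\log(1/(2\eps))}{10\log(1/q)} .
\]
By \eqref{par}, $1/q=1+\mathcal O(1/\nu)$ when $\nu\ge1$, and $1/q=\mathcal O(\nu^{-6})$ when $\nu<1$. In both cases $\log(1/q)=\mathcal O(\log(1+1/\nu))$, which gives the third term of \eqref{main}.\hfill$\square$

For variational inequalities, take \eqref{diag} itself as $B_{m,j}(x)$. The proof of Lemma \ref{lem:progress} then needs only Assumption \ref{as:zero}, for either gate.

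\section{Proofs of convergence theorems}
Both theorems use the following estimate for one step.

\begin{lemma}\label{lem:step}
Let $|\cdot|$ be a Hilbert norm in which $V$ is $\frac12$-strongly monotone and $2\kappa$-Lipschitz, and let $V(z^*)=0$. Let $\eta=1/(12\kappa)$, $\delta=\eta/4$ and $0\le\beta\le\kappa/2$. For fixed $z$ and $w$, put $V_\beta(\cdot)=V(\cdot)+\beta(\cdot-w)$ and
\[
z'=z-\eta(V_\beta(z)+\epsilon),\qquad z^+=z-\eta(V_\beta(z')+\epsilon').
\]
Assume that $\EE|\epsilon|^2\le\kappa\beta|z-w|^2$. Assume also that, given $z'$, the error $\epsilon'$ has mean zero and second moment at most $\kappa\beta|z'-w|^2$. Then
\[
\EE|z^+-z^*|^2\le(1-\delta)|z-z^*|^2-\eta(\beta+\tfrac12)\EE|z'-z^*|^2+\eta\beta|w-z^*|^2 .
\]
\end{lemma}
\begin{proof}
All inner products in this proof belong to $|\cdot|$. Expanding around $z'$ gives
\[
|z^+-z^*|^2=|z-z^*|^2-2\eta\ip{V_\beta(z')+\epsilon'}{z'-z^*}+|z^+-z'|^2-|z'-z|^2 .
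\]
The inner product with $\epsilon'$ has mean zero. By strong monotonicity,
\[
2\ip{V_\beta(z')}{z'-z^*}\ge(1+\beta)|z'-z^*|^2+\beta|z'-w|^2-\beta|w-z^*|^2 .
\]
The map $V_\beta$ is $3\kappa$-Lipschitz, and $|z-w|^2\le2|z'-w|^2+2|z'-z|^2$. Hence
\begin{align*}
\EE|z^+-z'|^2&\le3\eta^2\,\EE\big[9\kappa^2|z'-z|^2+|\epsilon|^2+|\epsilon'|^2\big]\\
&\le\Big(\frac3{16}+\frac{\eta\beta}2\Big)\EE|z'-z|^2+\frac34\eta\beta\,\EE|z'-w|^2 .
\end{align*}
Since $\eta\beta\le1/24$, these three relations give
\[
\EE|z^+-z^*|^2\le|z-z^*|^2-\eta(1+\beta)\EE|z'-z^*|^2+\eta\beta|w-z^*|^2-\tfrac12\EE|z'-z|^2 .
\]
To finish, use $\delta|z-z^*|^2\le\frac\eta2|z'-z^*|^2+\frac\eta2|z'-z|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}\label{app:upper}
{\bf Parameters.} Let $s=\max\{\nu,\eps\}$, so that $s\le\kappa$, and let $\gamma=\log(1+1/s)$. Take
\[
\beta=\frac s2,\qquad b=\Big\lceil\frac{\kappa\theta}\beta\Big\rceil,\qquad n=\Big\lceil\frac\gamma\delta\Big\rceil,\qquad J=\Big\lceil\frac{\log(12/\eps)}\gamma\Big\rceil .
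\]
If $M=1$, let $P=1$. Otherwise the spectrum of $H$ lies in $\{1\}\cup[h_-,h_+]$, where $h_+=\|H\|$ and $h_+/h_-\le\chi$. We choose a polynomial $\rho$ with $\rho(0)=1$ and $|\rho|\le1/3$ on this set. There are two options.
\begin{itemize}
\item The normalized Chebyshev polynomial of $[1,h_+]$, of degree $\mathcal O(\sqrt{h_+})$.
\item The polynomial $(1-t)\rho_1(t)$, where $\rho_1$ is the normalized Chebyshev polynomial of $[h_-,h_+]$ with $|\rho_1|\le1/(3h_+)$ there. Its degree is $\mathcal O(\sqrt\chi\log(2h_+))$.
\end{itemize}
For a one-point interval, a linear polynomial serves. We take the option of smaller degree and put $P=\frac34H^{-1}(I-\rho(H))$. This is a polynomial in $W$, and it satisfies \eqref{P}.

{\bf One step.} Let $|z|^2=\ip z{P^{-1}z}$, so that $\|z\|_H^2\le|z|^2\le2\|z\|_H^2$. We check the assumptions of Lemma \ref{lem:step} for $V=PF$.

Write $F(z)=(B(z)-z)+Hz$. By Assumptions \ref{as:smooth} and \ref{as:sc}, the map $B(z)-z$ is monotone and $\kappa$-Lipschitz. Therefore
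\[
\ip{\Delta F}{\Delta z}\ge\|\Delta z\|_H^2\ge\tfrac12|\Delta z|^2,\qquad
|P\Delta F|\le\|\Delta F\|_G\le\kappa\|\Delta z\|+\|\Delta z\|_H\le2\kappa|\Delta z| .
\]
Given the past, the rows of $\zeta=\hat F(z)-F(z)$ are independent and have mean zero, and $\EE\|\zeta_m\|^2\le\kappa^2\|z_m-w_m\|^2/b$. Applying \eqref{Meff} to each column of $z-w$, we get
\[
\EE|P\zeta|^2=\sum_mP_{mm}\EE\|\zeta_m\|^2\le\frac{\kappa^2}b\sum_mg_m\|z_m-w_m\|^2\le\frac{\kappa^2\theta}b\|z-w\|_H^2\le\kappa\beta|z-w|^2 .
\]

{\bf One epoch.} Multiply the inequality of Lemma \ref{lem:step} at step $k$ by $(1-\delta)^{n-1-k}$, and sum over $k$. Let $\Sigma=\sum_{k<n}(1-\delta)^k$ and $c=\eta(\beta+\frac12)\Sigma$. By convexity, the new reference point $w^+$ satisfies
\begin{align*}
\EE\big[|z^n-z^*|^2+c|w^+-z^*|^2\big]&\le(1-\delta)^n\EE|z^0-z^*|^2+\eta\beta\Sigma\,\EE|w-z^*|^2\\
&\le\exp(-\gamma)\,\EE\big[|z^0-z^*|^2+c|w-z^*|^2\big].
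\end{align*}
Here we used $\beta/(\beta+\frac12)=\exp(-\gamma)$.

If $s\le1$, then $c\le\eta/\delta=4$. If $s>1$, then $c\le\eta sn\le\eta s(1+1/(\delta s))\le5$. So the initial value of the bracket is at most $12\|z^*\|_H^2$, and $J$ epochs give an $\eps$-solution.

{\bf Cost.} From $\eps\le s\le\kappa$ we get $\gamma\le\log(12/\eps)$ and $\kappa\gamma\ge\log2$. Hence $J\le2\log(12/\eps)/\gamma$ and $n\le50\kappa\gamma$. The total number of steps is $Jn=\mathcal O(\kappa\log(1/\eps))$. Each step multiplies twice by $W$ and twice by $P$, which gives the bound on communications.

An epoch takes $r+4bn$ local iterations. Since $\gamma\le1/s$ and $s\ge\nu$,
\[
bn\le n+100\kappa^2\theta/s^2\le n+100r .
\]
The total is therefore $\mathcal O\big((\kappa+r/\gamma)\log(1/\eps)\big)$. If $s=\nu$, these are the last two terms of \eqref{main}. If $s=\eps$, then $r\log(1/\eps)/\gamma\le r$.\hfill$\square$

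\subsection{Proof of Theorem \ref{th:quad}}
Let $\Pi=\mathbf 1\mathbf 1^T/M$, so that $G=\vartheta I+(1-\vartheta)\Pi$, and let $R=\|z^*\|_H$. The method has two phases. The first estimates the average model $\Pi z^*$. The second recovers the local models from it.

{\bf First phase.} Run one epoch of Algorithm \ref{alg}, of length $n$, with $P=G$, $\beta=0$ and $b=\lceil\vartheta^2/\delta\rceil$. Let $A$ be the linear part of $B(z)-z$. It acts on each row separately, is monotone, and has norm at most $\kappa$. Put
\[
U=I+GA,\quad T=I-\eta U+\eta^2U^2,\qquad U_0=I+\vartheta A,\quad T_0=I-\eta U_0+\eta^2U_0^2 .
\]
Let $\zeta_k$ and $\zeta_k'$ be the errors of the two estimates in step $k$. Then
\begin{equation}\label{rec}
z^{k+1}-z^*=T(z^k-z^*)+\eta(\eta UG)\zeta_k-\eta G\zeta_k' .
\end{equation}
Lemma \ref{lem:step}, with $\beta=0$ and no noise, gives $\|T\|_H^2\le1-\delta$ and $\|T_0\|^2\le1-\delta$. The norms $\|\eta U\|_H$, $\|\eta U\|$ and $\|\eta U_0\|$ are at most $1/6$.

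We first bound the response to a matrix $a$ with a single nonzero row. The maps $A$, $U_0$ and $T_0$ preserve this property, and $\|\Pi a\|_H=\|a\|/\sqrt M$. Since $U-U_0=(1-\vartheta)\Pi A$, we have $\|\eta(U-U_0)a\|_H\le\|a\|/(12\sqrt M)$. The identity $U^2-U_0^2=U(U-U_0)+(U-U_0)U_0$ then gives $\|(T-T_0)a\|_H\le\|a\|/\sqrt M$. From $T^k-T_0^k=\sum_{l<k}T^{k-1-l}(T-T_0)T_0^l$ we conclude that
\[
\|(T^k-T_0^k)a\|_H\le k\|a\|/\sqrt M .
\]
Let $Q$ be $G$ or $\eta UG$, and let $a'$ be $a$ or $\eta U_0a$, respectively. Then $a'$ has at most one nonzero row, $\|a'\|\le\|a\|$, and $\|Qa-\vartheta a'\|_H\le\|a\|/\sqrt M$. So $\|T^kQa-\vartheta T_0^ka'\|_H\le(k+1)\|a\|/\sqrt M$, and for $k<n$,
\begin{equation}\label{resp}
\|T^kQa\|\le\Big(\vartheta(1-\delta)^{k/2}+\frac n{\sqrt M}\Big)\|a\|,\qquad\|\Pi T^kQa\|\le\frac{2n}{\sqrt M}\|a\| .
\end{equation}

Let $Z$ be the largest value of $\EE\|z\|^2$ over all iterates of the epoch, half steps included. Since $w=0$, each error has second moment at most $\kappa^2Z/b$. The rows of the errors, ordered by time and then by client, are martingale differences. So all cross terms vanish when we unroll \eqref{rec}, and \eqref{resp} gives
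\[
\EE\|z^k-z^*\|^2\le R^2+\frac{4\eta^2\kappa^2Z}b\Big(\frac{\vartheta^2}\delta+\frac{n^3}M\Big)\le R^2+\frac Z{18}.
\]
For half steps, $z^{k+1/2}-z^*=(I-\eta U)(z^k-z^*)-\eta G\zeta_k$. Hence
\[
\EE\|z^{k+1/2}-z^*\|^2\le\frac{49}{36}\Big(R^2+\frac Z{18}\Big)+\frac Z{144}\le\frac32R^2+\frac Z{10}.
\]
It follows that $Z\le2R^2+2(\frac32R^2+\frac Z{10})$, so $Z\le7R^2$. The second bound in \eqref{resp} now yields
\[
\EE\|\Pi(z^n-z^*)\|^2\le(1-\delta)^nR^2+2n\,\eta^2\kappa^2Z\,\frac{4n^2}M\le\Big((1-\delta)^n+\frac{n^3}M\Big)R^2\le\eps'R^2 .
\]

{\bf Second phase.} Let $\bar z$ be the average row of $z^n$, and let $\tilde z_m$ solve $B_m(\tilde z_m)+\lambda(\tilde z_m-\bar z)=0$. The point $z_m^*$ solves the same equation with the average row of $z^*$ in place of $\bar z$. By strong monotonicity, $\|\tilde z-z^*\|\le\|\Pi(z^n-z^*)\|$. In particular, $\EE\|\tilde z\|^2\le4R^2$.

Each of these equations is a one-client problem with condition number $\kappa'=(\kappa+\lambda)/(1+\lambda)\le1+\kappa\vartheta$. By Theorem \ref{th:upper} with $M=1$, the clients find $\hat z$ with $\EE\|\hat z-\tilde z\|^2\le4\eps'R^2$ in $\mathcal O((r+\sqrt r\,\kappa')\log(1/\eps'))$ local iterations. Finally,
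\[
\EE\|\hat z-z^*\|_H^2\le\vartheta^{-1}\EE\|\hat z-z^*\|^2\le10\eps'R^2/\vartheta=\eps R^2 .
\]
The first phase costs $r+4bn=\mathcal O\big(r+(\kappa+\kappa^2\vartheta^2)\log(1/\eps')\big)$ local iterations. Since $\sqrt r\,\kappa'\le r+\kappa'^2$, the stated bound follows.\hfill$\square$

\section{Comparison with earlier results}\label{app:comp}
{\bf Personalized problems.} The local lower bounds in \cite{source,hanzely,sadiev} reduce the network to a single machine, and their upper bounds do not improve with $M$. To our knowledge, Theorems \ref{th:lower} and \ref{th:upper} are the first bounds on the finite-sum local complexity of \eqref{PF} that capture a gain from the network.

{\bf One machine.} The bound $\sqrt r\,\kappa\log(1/\eps)$ quoted in \cite{source} is due to Han, Xie and Zhang \cite{han}, who prove it under mean-square smoothness. Chains of that type give weaker results when every summand must be $L$-smooth; see \cite[Appendix B.1]{zhou} for a recent account in the nonconvex case. For $M=1$ and $r\le\kappa^2$, Theorem \ref{th:lower} gives the bound for gradient oracles under this stronger assumption. A logarithmic denominator like the one in \eqref{main} was found for minimization in \cite{hannah}.

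{\bf One global model.} The decentralized methods of \cite{kovalev,luoye} use $\mathcal O((r+\sqrt r\,\kappa)\log(1/\eps))$ summand gradients per client. Kovalev et al.\ \cite{kovalev} also show that variance reduction for variational inequalities tolerates large batches, and gains from pooled sampling are known for consensus minimization \cite{lcl}. A gain as $\lambda\to\infty$ is therefore to be expected. Our contribution is its exact size for every $\lambda$ and $W$.

{\bf Effective numbers of clients.} Wang et al.\ \cite{wang} precondition stochastic gradients by $H^{-1}$ and bound the excess risk of multi-task learning through $\operatorname{tr}G$. Vogels, Hendrikx and Jaggi \cite{vogels} define an effective number of neighbors for decentralized SGD, and Labbi, Mangold and Moulines \cite{labbi} prove a speedup for personalized linear stochastic approximation. These works analyze particular methods with streaming data. The exact averaging available for affine operators, which drives Theorem \ref{th:quad}, is studied for a global model in \cite{dvin}.

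{\bf Techniques.} Algorithm \ref{alg} combines the preconditioner of \cite{wang}, anchored variance reduction \cite{cjst,am} and Chebyshev acceleration \cite{scaman}. The counting of discovered coordinates is standard \cite{carmon}. Non-quadratic chains with flat regions were used by Woodworth and Srebro \cite{ws} to handle algorithms that leave the span. The new ingredients here are the gates of Lemmas \ref{lem:gate1} and \ref{lem:gate2} and their placement along the eigenvector \eqref{eig}. By Theorem \ref{th:quad}, nonlinearity is needed here even against span algorithms.

\end{document}
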